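# The Computational Price of a Warm Start in Byzantine-Robust Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many machines are needed to initialize clustered Federated Learning when some of them are Byzantine. Tao, Yang and Kulkarni (2023) prove convergence from a warm start when the Byzantine fraction $\alpha$ is below a constant multiple of the fraction $p$ of the smallest cluster. They leave initialization and lower bounds open. We consider a fixed number of clusters, strongly convex losses in dimension $d$, unknown sub-Gaussian gradient noise, and $n$ data points per machine. For each integer $s\ge1$, we give a polynomial-time algorithm that uses $\tilde O(d^s)\operatorname{poly}(1/p)$ machines and reaches error $\tilde O(\rho_s/\sqrt n)$ from any starting point. The factor $\rho_s(\alpha,p)$ is explicit, and has order $p^{-1/(2s^2)}$ when $\alpha\asymp p$. We prove that, up to powers of $n$, no statistical query algorithm with $d^{s+1-\Omega(1)}$ machines avoids this factor. When $\alpha=p^{1+a}$ and $n=p^{-o(1)}$, the two bounds meet at
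$$d^{\,\max\{2,\ \lceil(1+a)/(2a)\rceil\}}$$
machines for clusters at constant separation. In contrast, a number nearly linear in $d$ suffices without Byzantine machines or without computational limits. When $\alpha\asymp p$, no fixed power of $d$ suffices for statistical query algorithms.

## 1 Introduction

In Federated Learning (FL), many worker machines train models with the help of a center machine. Collaboration matters most when each worker has far fewer data points than the model has parameters.

Two obstacles arise. Some machines may be Byzantine and send arbitrary messages. The normal machines may also have different learning tasks. In clustered FL, they form a few groups, and each group needs its own model.

Tao, Yang and Kulkarni [1] address both obstacles by alternating cluster assignment with robust aggregation. Their analysis assumes an initial estimate close to every optimal model. This assumption removes a circular difficulty. A machine with little data needs good models to recognize its cluster, and the center needs the clusters to compute good models. One might expect the difficulty to disappear when the smallest cluster greatly outnumbers the Byzantine machines.

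In this work, we show that it persists, and we determine its price. A small cluster reveals itself through correlations between data points on the same machine. A much smaller Byzantine group can cancel these correlations with a few large data points. Slightly lighter tails in a large cluster then conceal those points. Higher moments limit the attack, but each further even moment costs a factor of $d$ in the number of machines.

Our algorithm and lower bound give the same trade-off between the number of machines, the Byzantine fraction and the error. At $\alpha\asymp p$, budgets of $d,d^2,d^3,\dots$ machines give the error factors $p^{-1/2},p^{-1/8},p^{-1/18},\dots$. The algorithm has two new components. The first is a polynomial score that detects several moderately large data points occurring on one machine. The second is a bounded, nearly unbiased predictor of each machine's noise covariance, which is learned before any cluster is known.

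## 2 Related work

**Clustering in Federated Learning:** The Iterative Federated Clustering Algorithm [2] converges from a warm start, and it can collapse from a bad one [3]. For mixed linear regression, [4, 5] reduce the dimension by multiplying independent estimates from the same machine. We build on this idea. Implicit moment methods give polynomial-time algorithms for uncorrupted mixtures of Gaussians and of regressions [6, 7, 8].

**Robustness in Federated Learning:** For one cluster, statistical rates are established in [9, 10]. We use several tools from robust statistics: trace-regularized semidefinite programs [11], stability under deletion [12], and sum-of-squares moment certificates [13, 14, 15]. Our lower bound uses the hidden-direction method of [16]. That method already gives hardness when outliers outnumber the inliers [17], and for very accurate robust estimation of a single mean [18]. Our adversary can be polynomially smaller than the cluster it attacks, and it prevents even a rough estimate.

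**Robust Clustering in Federated Learning:** Besides [1], this problem is studied in [19, 20], which cluster local minimizers or gradients by Euclidean distance. The closest result for small local data sets is [21]. For regression with isotropic Gaussian features, it estimates a subspace from a number of machines nearly linear in $d$, provided $\alpha\lesssim p^2/k^2$. Our lower bound shows that this dependence on $d$ does not extend to unknown noise in the statistical query model. List-decodable regression from batches [22, 23] tolerates a Byzantine majority, with an error that grows as a power of $1/p$. We make a fuller comparison in Section 5.3.

## 3 Problem formulation

There are $m$ worker machines and one center machine. A fixed set of at most $\alpha m$ workers is Byzantine. The set $\mathcal M$ of normal workers is partitioned into at most $k$ unknown clusters $S_j^*$, with $p_j:=|S_j^*|/m\ge p$. Each machine in $S_j^*$ holds at least $n$ independent data points from $\mathcal D_j^*$. We use only the first $n$.

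The parameter space $\Theta\subset\mathbb R^d$ is convex and compact, with diameter $D$. For a loss $f$, let $F^j(\theta)=\mathbb E_{z\sim\mathcal D_j^*}f(\theta;z)$, with minimizer $\theta_j^*$. Let $\Delta=\min_{j\ne j'}\|\theta_j^*-\theta_{j'}^*\|$. The center should output at most $k$ vectors, with one close to each $\theta_j^*$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

Byzantine machines know the distributions and see all messages, including those of the current round. As in the re-sampling analyses of [1, 2], each round uses fresh data. We assume that Byzantine messages do not depend on data that have not yet been used.

One example is mean estimation, with $f(\theta;z)=\frac12\|\theta-z\|^2$. Our lower bound holds already for this example. Another is $\ell_2$-regularized logistic regression with sub-Gaussian features, whose distribution may differ between clusters.

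## 4 Algorithm

A machine's own gradient estimate has error of order $\sqrt{d/n}$. Our algorithm constructs a low-dimensional subspace $U$ that almost contains the population gradient of every cluster. Each machine then projects its own estimate onto $U$. The subspace grows in steps, and each step halves the scale of what is left outside it.

Fix $k$ and an integer $s\ge1$. Constants $c,C>0$ depend only on $k$ and $s$. Define $\tau=\alpha^{-1/(2s)}$ and
$$\rho_s(\alpha,p)=\max\Big\{1,\ \min_{\substack{2\le \ell\le s+1\\ \ell\text{ even}}}\ (\alpha/p)^{1/\ell}\,\tau^{1/\min\{\ell,s\}}\Big\}.\tag{1}$$
Let $\ell$ attain the minimum, and put $u=\min\{\ell,s\}$ and $\eta=\alpha\tau^{\ell/u}$. With $\sigma,\lambda_F,L_F$ as in Section 5 and failure probability $\delta$, put
$$\kappa=L_F/\lambda_F,\qquad \Lambda=C_*+\log\frac{mnd}{p\delta}+\log\Big(1+\frac{L_FD}{\sigma}\Big).$$
The constant $C_*$ is chosen last, and is large enough that $\Lambda$ exceeds all other constants.

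**Definition 4.1 (Sum-of-squares order).** Let $f,g$ be even polynomials in $v\in\mathbb R^d$. Multiply their homogeneous parts by powers of $\|v\|^2$ to bring them to the largest degree present. We write $f\preceq g$ if $g-f$ is then a sum of squares.

This is a semidefinite constraint, and it implies $f\le g$ on the unit sphere.

In one step, a machine in $S_j^*$ can produce independent copies of $X=\mu_j+\xi$. Here $\xi$ is centered and $1$-sub-Gaussian, with covariance $\Sigma_j$, and its law depends only on $j$. From two copies the machine can form $Z=(X-X')/\sqrt2$. We write $\mathbb E_j$ for expectation in cluster $j$, conditional on the past.

**Definition 4.2 (Variance predictor).** A variance predictor is a function $V$ from $\mathbb R^d$ to symmetric matrices such that, with $R_j=\Sigma_j-\mathbb E_jV(Z)$,
$$\sup_z\|V(z)\|\le\Lambda^4,\qquad \sum_jp_j\|R_j\|^2\le\Lambda^8\alpha\tau^2.$$

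**Definition 4.3 (Score).** Given reports $X_1,\dots,X_\ell,Z_1,\dots,Z_\ell$ from a machine, let $x_r=\langle X_r,v\rangle$ and $b_r=v^\top V(Z_r)v$. For $A\subseteq[\ell]$, let
$$h_A=\prod_{r\in A}x_r^2-\sum_{r\in A}x_r^2\prod_{r'\in A\setminus\{r\}}b_{r'}+(|A|-1)\prod_{r\in A}b_r.$$
Put $h=\sum_{2\le|A|\le u}h_A$ and $y=x_1x_2+x_1\cdots x_\ell$. The score of the machine is the polynomial
$$g(v)=\frac y\eta+\frac{2h}{\alpha\tau^2}+\Lambda^{4s+1}\sum_{r=1}^\ell x_r^{2s}.$$

The term $y$ measures the cluster means. The other terms prevent any report from making $g$ very negative. Subtracting the $b_r$ makes the contribution of normal noise to $\mathbb E_jh$ quadratic in $R_j$. When $s=1$, we have $h=0$ and no predictor is needed.

**Algorithm 1: Byzantine-Robust Subspace Descent**

1. Set $T=\lceil\kappa\Lambda\rceil$. Each machine splits its data into blocks of size $b=\lfloor n/(C\Lambda T)\rfloor$ and picks any $\theta_i\in\Theta$. Let $\sigma_b=\sigma/\sqrt b$.
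2. Repeat steps 3 and 4 for $T$ iterations.
3. The machines announce their models. For all announced $\theta\in\Theta$ in parallel, set $U=\{0\}$. For $\zeta=2^t\sigma_b$ with $t=\lceil2\Lambda\rceil,\dots,1$, do the following.
   - A copy of $X$ is $\zeta^{-1}\Pi_{U^\perp}$ applied to the average of $\nabla f(\theta;z)$ over a fresh block.
   - If $s\ge2$, fit a variance predictor by the procedure of Appendix A.4.
   - Collect fresh reports and form the scores $g_i$.
   - Minimize $\operatorname{tr}B$ over positive semidefinite $B$ and $w\in[0,1]^m$, subject to
   $$\sum_i(1-w_i)\le\alpha m,\qquad \frac1m\sum_iw_ig_i(v)\preceq\Lambda^{4s+2}+v^\top Bv.\tag{2}$$
   - Add to $U$ the eigenvectors of $B$ with eigenvalue greater than $1$.
4. Machine $i$ receives the subspace $U$ built for $\theta_i$. It averages its gradient over a fresh block to get $\bar g_i$, and sets $\theta_i\leftarrow\Pi_\Theta(\theta_i-\Pi_U\bar g_i/L_F)$.

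The parallel runs use the same blocks on the same fixed schedule.

## 5 Theoretical guarantees

We first state our assumptions. A centered random vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

**Assumption 5.1.** Each $F^j$ is $\lambda_F$-strongly convex and $L_F$-smooth on $\mathbb R^d$, and its minimizer $\theta_j^*$ lies in $\Theta$.

**Assumption 5.2.** For all $j$ and $\theta\in\Theta$, the vector $\nabla f(\theta;z)-\nabla F^j(\theta)$ is centered and $\sigma$-sub-Gaussian under $\mathcal D_j^*$.

The noise laws are otherwise unknown and may differ between clusters. We assume neither separation nor a warm start.

### 5.1 Upper bound analysis

**Theorem 5.3.** Suppose Assumptions 5.1 and 5.2 hold, and
$$0<\alpha\le cp,\qquad n\ge\kappa\Lambda^3,\qquad m\ge d^s(\Lambda/p)^C.$$
With probability at least $1-\delta$, Algorithm 1 returns models such that, for every $j$ and every $i\in S_j^*$,
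$$\|\theta_i-\theta_j^*\|\le\omega:=\Lambda^C\,\frac{\sigma\sqrt\kappa}{\lambda_F\sqrt n}\,\rho_s(\alpha,p).$$
The center can then output at most $k$ vectors, with one within $7\omega$ of each $\theta_j^*$. The algorithm uses polynomially many gradient evaluations, projections and semidefinite programs of polynomial size.

If $\alpha<cp^2$, we run the algorithm with the upper bound $cp^2$ in its place. This does not change $\rho_s$. We prove the theorem in Appendix A.

Three cases of (1) are useful to keep in mind. First, $\rho_1=p^{-1/2}$ for every $\alpha>0$. Second, $\rho_s\le p^{-1/(2s^2)}$, with equality up to constants when $\alpha\asymp p$. Third, for $s\ge2$,
$$\rho_s=1\quad\Longleftrightarrow\quad\alpha\le p^{2s/(2s-1)}.\tag{3}$$

### 5.2 Lower bound analysis

In our hard instances, each Byzantine machine draws a false data set and then follows the protocol. The data set of a random machine therefore has some law $J$ on $(\mathbb R^d)^n$.

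**Definition 5.4 (Statistical query algorithm).** A statistical query (SQ) algorithm with $m$ machines adaptively chooses functions $\phi:(\mathbb R^d)^n\to[-1,1]$. For each one it receives an adversarially chosen value within $m^{-1/2}$ of $\mathbb E_J\phi$.

A query may perform any computation on a machine's entire data set. The tolerance is the sampling error of an average over $m$ machines.

**Theorem 5.5.** Fix $s\ge1$ and $\epsilon\in(0,1/5)$, and let $d$ be sufficiently large. Suppose $0<\alpha\le p\le1/8$ and $n/\alpha\le d^\epsilon$. Suppose that either

- (a) $1\le\Delta\le c\,n^{-3s-1}\rho_s(\alpha,p)$, or
- (b) $s=1$ and $\Delta=1/(2\sqrt{pn})$.

There is a family of mean estimation problems with three clusters, separation $\Delta$ and $\sigma=O(1)$, with the following property. Consider any SQ algorithm with $m\le d^{(s+1)(1-5\epsilon)}$ machines that makes at most $e^{d^\epsilon}$ queries and outputs at most $e^{d^\epsilon}$ vectors. On some problem in the family, with probability $1-o(1)$, some $\theta_j^*$ is farther than $\Delta/2$ from every output. In case (b), the normal data are Gaussian.

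We prove this theorem in Appendix B. The two theorems together determine the exponents.

**Corollary 5.6.** Consider mean estimation with fixed $k\ge3$, a sufficiently large constant $\sigma$, and $D\le d$. Let $p\to0$, with
$$\frac{\log d}{\log(1/p)}\to\infty,\qquad n=p^{-o(1)},\qquad\frac{\log n}{\log\log d}\to\infty.$$
Let $\alpha=p^{1+a}$ for a fixed $a>0$, or let $\alpha$ be a sufficiently small constant multiple of $p$.

1. If $m=d^e$ with $s<e<s+1$ fixed, and $\rho_s>1$, then error $\rho_sp^{-o(1)}$ is attainable in polynomial time. SQ algorithms with polynomially many queries have worst-case error at least $\rho_sp^{o(1)}$.
2. If $\alpha=p^{1+a}$ and $\Delta=1$, let $s^*=\max\{2,\lceil(1+a)/(2a)\rceil\}$. Then $d^{s^*+o(1)}$ machines suffice for error $\Delta/4$ in polynomial time, and such SQ algorithms need $d^{s^*-o(1)}$.
3. If $\alpha\asymp p$ and $\Delta=1$, no fixed power of $d$ suffices for such SQ algorithms.

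### 5.3 Comparison with existing algorithms

At constant separation, the guarantees of [1] require $\alpha\lesssim p$, $n\gtrsim1/p$ and a warm start. Under Assumption 5.2, Theorem 5.3 with $s=1$ computes the warm start in this regime, up to logarithmic and condition-number factors in $n$. The number of machines is nearly linear in $d$. Theorem 5.5(b) shows that $n\asymp1/p$ is a real threshold. Below it, SQ algorithms need about $d^2$ machines, even if $\alpha=p^{100}$.

One can also apply robust clustering or list decoding to local averages [13, 14, 15, 23]. With moments of order $2s$, these methods pay a factor $p^{-\Theta(1/s)}$, which does not improve as $\alpha$ decreases. Our factor is at most $p^{-1/(2s^2)}$, and it disappears under (3). The gain comes from keeping independent blocks of one machine separate.

For mean estimation, $\tilde O(d)\operatorname{poly}(1/p)$ machines give error $\tilde O(\sigma/\sqrt n)$ if $\alpha=0$ or if computation is unlimited. Appendix C verifies both facts and proves Corollary 5.6. The higher powers of $d$ are therefore a computational cost caused by the Byzantine machines.

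## 6 Limitations and future directions

Our lower bound is for SQ algorithms. As with other such bounds, it is evidence of hardness for general algorithms and not a proof of it. Algorithm 1 is an ordinary polynomial-time algorithm that receives individual reports. For $s\ge2$, the bounds match when $n=p^{-o(1)}$, and the exact trade-off for polynomially large $n$ remains open. We treat $k$ as fixed, and our constants grow at least exponentially with it. It would also be interesting to treat heavier-tailed gradients, including those of Gaussian linear regression, and to reduce the communication cost.

# Appendix

## A Proof of Theorem 5.3

We first analyze one solution of (2), and then iterate. Throughout, $cp^2\le\alpha\le cp$. "With high probability" means with conditional failure probability at most $e^{-\Lambda^2/C}$, given the past. There are $e^{O(\Lambda)}$ such events, so their total failure probability is at most $\delta$.

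Write $\langle f\rangle_w=\frac1m\sum_iw_if_i$, and $\langle f\rangle_{\mathcal M}$ when $w=\mathbf 1_{\mathcal M}$. Let $\mathcal W_0$ be the set of $w\in[0,1]^m$ with $\sum_i(1-w_i)\le\alpha m$. Since $\tau^{2s}=1/\alpha$, every real $x$ satisfies
$$x^2\le\tau^2+\alpha\tau^2x^{2s}.\tag{4}$$

We use two known results about a $1$-sub-Gaussian vector $\xi$.

- **Certifiability** [15, Theorem 1.6]: $\mathbb E\langle\xi,v\rangle^{2s}\preceq(Cs)^s\|v\|^{2s}$.
- **Talagrand's comparison inequality** [26, Section 8.6]: if $N$ is a seminorm with $N(z)\le\|z\|$, then $N(\xi)\le C(\mathbb EN(\mathbf g)+t)$ with probability at least $1-2e^{-t^2}$. Here $\mathbf g$ is standard Gaussian.

### A.1 One-step analysis

We need two claims, which are proved in Appendices A.3 and A.4.

**Claim A.1.** Suppose $\|\mu_j\|\le(\Lambda/p)^{O(1)}$. Let $f_i$ be a sum of $O(1)$ signed products, each with at most $s$ factors built from disjoint fresh copies on machine $i$. Each factor has one of the forms
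$$\langle X,v\rangle^2,\quad\langle X,v\rangle\langle X',v\rangle,\quad v^\top V(Z)v,\quad\langle Z,v\rangle^2-v^\top V(Z)v,$$
where each $V$ is a fixed function with $\sup_z\|V(z)\|\le\Lambda^4$. Let $F_j=\mathbb E_jf_i$. With high probability:

- (a) $\pm\big(\langle f\rangle_{\mathcal M}-\sum_jp_jF_j\big)\preceq\alpha$.
- (b) $\big\langle\langle X,v\rangle^{2s}\big\rangle_{\mathcal M}\preceq C+C\sum_jp_j\|\mu_j\|^{2s-2}\langle\mu_j,v\rangle^2$.
- (c) Let $C_0$ be a constant with $C_0\alpha\le p/2$, and let $0\le\Gamma\le\Lambda^{O(1)}$. Suppose that, for unit $v$, we have $f_i(v)\le C_0|F_j(v)|+\Gamma$ whenever all noise vectors in $f_i$ satisfy $|\langle\xi,v\rangle|\le\Lambda$. Then for all unit $v$ and all $w\in\mathcal W_0$,
$$\frac1m\sum_{i\in\mathcal M}w_if_i(v)\ge\sum_jp_j\Big(F_j(v)-\tfrac12|F_j(v)|\Big)-\alpha(\Gamma+3).$$

**Claim A.2.** For $s\ge2$, the center can compute a variance predictor with high probability, using $O(k)$ fresh copies of $X$ per machine.

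Put $K=\Lambda^{4s+3}$ and $\Phi(\mu)=\sum_jp_j(\|\mu_j\|^2+\|\mu_j\|^\ell)$.

**Lemma A.3.** Suppose $\Phi(\mu)\le K\eta$. With high probability, one step adds at most $\Lambda^C$ dimensions to $U$, and the enlarged subspace satisfies $\Phi(2\Pi_{U^\perp}\mu)\le K\eta$.

*Proof.* Since $1\le\ell/u\le2$, we have $\alpha\le\eta\le\alpha\tau^2\le1$. Hence $\|\mu_j\|^2\le K/p$, and Claim A.1 applies.

**Step 1: every score is bounded below.** Fix a unit $v$ and arbitrary reports. Let $Q=\sum_{1\le|A|\le u}\prod_{r\in A}x_r^2$. The product $M$ of the $u$ largest $|x_r|$ satisfies $M^2\le Q$, so
$$|x_1\cdots x_\ell|\le M^{\ell/u}\le\tau^{\ell/u}(1+Q/\tau^2).$$
The same bound holds for $|x_1x_2|$, because either $\ell=2$ or $x_1^2x_2^2\le Q$. Since $|b_r|\le\Lambda^4$, we also have $Q\le h+C\Lambda^{4s}(1+\sum_rx_r^2)$. Using (4),
$$\frac{|y|}\eta\le\frac2\alpha+\frac{2Q}{\alpha\tau^2}\le\frac{2h}{\alpha\tau^2}+C\Lambda^{4s}\Big(\frac1\alpha+\sum_rx_r^{2s}\Big).$$
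Thus every machine, normal or Byzantine, has
$$g_i(v)\ge-C\Lambda^{4s}/\alpha.\tag{5}$$

**Step 2: the mean of $h$.** This step is needed only for $u\ge2$. In cluster $j$, let $\bar x=\mathbb E_jx_r^2$ and $\bar b=\mathbb E_jb_r$. Then $\bar x-\bar b=\langle\mu_j,v\rangle^2+v^\top R_jv$. For $|A|=t$, independence gives
$$\mathbb E_jh_A=\bar x^t-t\bar x\bar b^{t-1}+(t-1)\bar b^t=\sum_{r=2}^t\binom tr(\bar x-\bar b)^r\bar b^{t-r}.\tag{6}$$
For symmetric matrices $A_r$, we have $\pm\prod_rv^\top A_rv\preceq\prod_r\|A_r\|$, as one sees by taking their tensor product. After expanding (6), each term contains either the square $\langle\mu_j,v\rangle^2$ or two factors $v^\top R_jv$. Therefore
$$\mathbb E_jh\preceq C\Lambda^{4s-8}\|R_j\|^2+\Lambda^C(1+\|\mu_j\|^{2u-2})\langle\mu_j,v\rangle^2.\tag{7}$$

Now let $v$ be a unit vector. If $\bar b\ge0$, then (6) is nonnegative by convexity. If $\bar b<0$, then $|\bar b|\le\|R_j\|$, because $\Sigma_j$ is positive semidefinite. Minimizing over $\bar x\ge0$ shows that (6) is at least $-2(t-1)|\bar b|^t$. This gives the first bound below, and Young's inequality in (6) gives the second:
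$$\mathbb E_jh\ge-C\Lambda^{4s-8}\|R_j\|^2,\qquad\mathbb E_jh\ge\tfrac12\langle\mu_j,v\rangle^{2u}-C\Lambda^{4s}.\tag{8}$$

**Step 3: the program has a solution of small trace.** We have $\mathbb E_jy=\langle\mu_j,v\rangle^2+\langle\mu_j,v\rangle^\ell$. By Claim A.1(a,b), (7) and Definition 4.2, the weights $\mathbf 1_{\mathcal M}$ are feasible in (2) together with
$$B^*=\Lambda^C\sum_jp_j\Big(\frac{1+\|\mu_j\|^{\ell-2}}\eta+\frac{1+\|\mu_j\|^{2u-2}}{\alpha\tau^2}+\|\mu_j\|^{2s-2}\Big)\mu_j\mu_j^\top.$$
Since $\|\mu_j\|^\ell\le K\eta/p\le K\eta/\alpha$, every $t\ge\ell$ satisfies
$$\sum_jp_j\|\mu_j\|^t\le K\eta\,(K\eta/\alpha)^{t/\ell-1}=K^{t/\ell}\alpha\tau^{t/u}.$$
Apply this with $t=2u$ and $t=2s$, and use $\Phi(\mu)\le K\eta\le K\alpha\tau^2$ for the remaining terms. We get $\operatorname{tr}B^*\le\Lambda^C$. The optimal $B$ therefore has at most $\Lambda^C$ eigenvalues above $1$.

**Step 4: every solution captures the means.** If all noise projections on a unit $v$ are at most $\Lambda$ in absolute value, then
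$$y\le C\,\mathbb E_jy+C\Lambda^{4s},\qquad h\le C\langle\mu_j,v\rangle^{2u}+C\Lambda^{4s}.$$
By the second bound in (8), Claim A.1(c) applies to both $y$ and $h$ when $\alpha\le cp$. We use the first bound in (8) for $h$, discard the nonnegative terms $x_r^{2s}$ of normal machines, and use (5) for Byzantine machines. For all $w\in\mathcal W_0$ and unit $v$, this gives
$$\langle g(v)\rangle_w\ge\frac1{2\eta}\sum_jp_j\big(\langle\mu_j,v\rangle^2+\langle\mu_j,v\rangle^\ell\big)-C\Lambda^{4s}.$$
If $v$ is orthogonal to the enlarged $U$, then (2) bounds the left side by $\Lambda^{4s+2}+1$. Every summand on the right is nonnegative, since $\ell$ is even. Taking $v$ parallel to $\Pi_{U^\perp}\mu_j$ for each $j$ in turn yields
$$\Phi(2\Pi_{U^\perp}\mu)\le C2^\ell k\Lambda^{4s+2}\eta\le K\eta.\qquad\square$$

### A.2 Convergence

Fix an announced $\theta$. At scale $\zeta$, the means are $\mu_j=\zeta^{-1}\Pi_{U^\perp}\nabla F^j(\theta)$. The noise is $1$-sub-Gaussian because $\zeta\ge\sigma_b$. The first scale is at least $L_FD/\sqrt\alpha$, so initially $\Phi(\mu)\le2\alpha\le K\eta$.

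Lemma A.3 preserves this bound each time $\zeta$ is halved. At the end, $\dim U\le\Lambda^C$ and
$$\|\Pi_{U^\perp}\nabla F^j(\theta)\|\le\sigma_b(K\eta/p)^{1/\ell}\le K\sigma_b\rho_s.$$
The block in step 4 is independent of $U$. With high probability, its projected noise has norm at most $C\sigma_b(\sqrt{\dim U}+\Lambda)$. Hence every $i\in S_j^*$ has
$$\|\Pi_U\bar g_i-\nabla F^j(\theta_i)\|\le\Lambda^C\sigma_b\rho_s.$$

The map $\theta\mapsto\theta-\nabla F^j(\theta)/L_F$ fixes $\theta_j^*$ and is $(1-1/\kappa)$-Lipschitz. Projection onto $\Theta$ is nonexpansive. After $T$ iterations,
$$\|\theta_i-\theta_j^*\|\le e^{-\Lambda}D+\Lambda^C\sigma_b\rho_s/\lambda_F.$$
The algorithm uses $O(\Lambda T)$ blocks, and $\sigma_b\le C\Lambda\sigma\sqrt{\kappa/n}$. This proves the bound $\omega$.

Finally, the center keeps each reported model that has at least $pm$ reports within distance $2\omega$. Every normal report is kept. Since $\alpha<p$, every kept report is within $3\omega$ of some $\theta_j^*$. A maximal subset with pairwise distances greater than $6\omega$ thus has at most $k$ elements, and contains a point within $7\omega$ of each $\theta_j^*$. $\square$

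### A.3 Proof of Claim A.1

Let $P$ denote quantities of size $(\Lambda/p)^{O(1)}$. With high probability, every noise vector has norm at most $C\Lambda\sqrt d$. In the analysis, we replace a machine's contribution by zero if one of its noise vectors violates this bound. By Cauchy–Schwarz, this changes the expectations below by at most $\alpha/2$.

**(a)** Each factor is $v^\top Av$ for a symmetric $A$ with $\|\mathbb EA^2\|\le Pd$. For example, for unit $v$,
$$\mathbb E\|X\|^2\langle X,v\rangle^2\le(\mathbb E\|X\|^4)^{1/2}(\mathbb E\langle X,v\rangle^4)^{1/2}\le Pd.$$
After truncation, also $\|A\|\le Pd$. The factors in a product are independent. Taking tensor products, we can therefore write $f_i=\langle v^{\otimes t},H_iv^{\otimes t}\rangle$, where $2t\le2s$ is its degree and
$$\|H_i\|\le Pd^s,\qquad\|\mathbb EH_i^2\|\le Pd^s.$$
Matrix Bernstein [24] bounds $\|\frac1m\sum_{i\in\mathcal M}(H_i-\mathbb EH_i)\|$ by $\alpha/2$, except with probability $2d^s\exp(-m\alpha^2/(Pd^s))$. The assumption on $m$ gives (a).

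**(b)** Let $Y_i=X_i^{\otimes s}$, truncated as above, and let $A=I+\mathbb E\langle YY^\top\rangle_{\mathcal M}$. The vectors $A^{-1/2}Y_i$ have squared norm at most $Pd^s$. By matrix Chernoff [24], $2A-\langle YY^\top\rangle_{\mathcal M}$ is positive semidefinite with high probability. Truncation only removes a sum of squares from $\mathbb E\langle X,v\rangle^{2s}$. A nonnegative binary form is a sum of squares, so
$$\langle X,v\rangle^{2s}\preceq4^s\big(\langle\mu_j,v\rangle^{2s}+\langle\xi,v\rangle^{2s}\big).$$
Certifiability now gives (b).

**(c)** Put $t_j(v)=C_0|F_j(v)|+\Gamma$, which is at most $P$. For $i\in S_j^*$,
$$(1-w_i)f_i\le(1-w_i)t_j+(f_i-t_j)_+.$$
Each cluster loses weight at most $\alpha m$, and $C_0\alpha\le p_j/2$. After summing and dividing by $m$, the first terms contribute at most $\frac12\sum_jp_j|F_j|+\alpha\Gamma$. By the hypothesis and Cauchy–Schwarz, $\mathbb E(f_i-t_j)_+\le Pe^{-\Lambda^2/4}\le\alpha$.

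It remains to control the fluctuations of $(f_i-t_j)_+$. Let $G_j$ be the supremum, over unit $v$, of the absolute value of their centered sum over $S_j^*$. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle [25, Theorem 4.12] give
$$\mathbb Ee^{\lambda G_j}\le\mathbb E\exp\Big(4\lambda\Big\|\sum_{i\in S_j^*}\varepsilon_iH_i\Big\|+4\lambda P\Big|\sum_{i\in S_j^*}\varepsilon_i\Big|\Big).$$
For $\lambda\le1/(Pd^s)$, Cauchy–Schwarz and the matrix Bernstein moment generating function bound the right side by $Cd^s\exp(\lambda^2mPd^s)$. Markov's inequality gives $G_j\le\alpha m/k$ with high probability. Combining these bounds with (a) proves (c). $\square$

### A.4 Proof of Claim A.2

The procedure resembles Gaussian elimination with pivoting. Each round finds a bounded scalar feature that detects the largest remaining prediction error, and regresses on it. This removes one of the $k$ dimensions of the error.

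Start with $V=0$, and put $\varepsilon^2=\Lambda^7\alpha\tau^2$. We perform at most $k$ rounds and maintain $\sup_z\|V(z)\|=O(\Lambda^3)$. Write $Y(z)=zz^\top-V(z)$, so that $R_j=\mathbb E_jY(Z)$. Regard $R=(\sqrt{p_j}R_j)_j$ as a vector of $k$ matrices, with norm
$$\|R\|_*=\max_{\|v\|=1}\Big(\sum_jp_j(v^\top R_jv)^2\Big)^{1/2}.$$
A $k\times k$ matrix $A$ acts on such vectors, and $\|AR\|_*\le\|A\|\|R\|_*$.

Each of the three steps of a round uses a fresh pair $Z_i,Z_i'$ from every machine. Given the pairs, let
$$\mathcal W=\big\{w\in\mathcal W_0:\ \big\langle\langle Z,v\rangle^{2s}+\langle Z',v\rangle^{2s}\big\rangle_w\preceq C\big\}.$$
By Claim A.1(b), $\mathbf 1_{\mathcal M}\in\mathcal W$. By (4), all $w\in\mathcal W$ and unit $v$ satisfy
$$\frac1m\sum_i|w_i-\mathbf 1_{\mathcal M}(i)|\big(1+\langle Z_i,v\rangle^2+\langle Z_i',v\rangle^2\big)\le C\alpha\tau^2.\tag{9}$$

**Step 1: choose an inner product.** Let $f_i=(v^\top Y(Z_i)v)(v^\top Y(Z_i')v)$, whose mean in cluster $j$ is $(v^\top R_jv)^2$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on quartic forms that is nonnegative on squares and has $\tilde{\mathbb E}\|v\|^4=1$. Compute one that maximizes $\min_{w\in\mathcal W}\tilde{\mathbb E}\langle f\rangle_w$. This is a semidefinite program. For symmetric matrices, define
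$$[A,A']=\tilde{\mathbb E}\big[(v^\top Av)(v^\top A'v)\big],\qquad|A|=[A,A]^{1/2}\le\|A\|.$$

For unit $v$, every report satisfies $f_i\ge-C\Lambda^6(1+\langle Z_i,v\rangle^2+\langle Z_i'{},v\rangle^2)$. A normal report has $f_i\le C\Lambda^6$ when its noise projections are at most $\Lambda$. So (9) and Claim A.1(c) give, for all $w\in\mathcal W$,
$$\langle f(v)\rangle_w\ge\tfrac12\sum_jp_j(v^\top R_jv)^2-O(\varepsilon^2/\Lambda).$$
Evaluation at a unit vector is a pseudo-expectation. The optimal value is therefore at least $\frac12\|R\|_*^2-O(\varepsilon^2/\Lambda)$. Taking $w=\mathbf 1_{\mathcal M}$ and using Claim A.1(a), we obtain
$$\sum_jp_j|R_j|^2\ge\tfrac12\|R\|_*^2-O(\varepsilon^2/\Lambda).\tag{10}$$

**Step 2: choose a bounded feature.** The function $z\mapsto\tilde{\mathbb E}\langle z,v\rangle^4$ is even and homogeneous. It is convex, because its second derivative in direction $z'$ is $12\tilde{\mathbb E}(\langle z,v\rangle\langle z',v\rangle)^2\ge0$. Its fourth root $N(z)$ is thus a seminorm, with $N(z)\le\|z\|$ and $\mathbb EN(\mathbf g)^4=3$.

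Let $\bar Y(z)=Y(z)\mathbf 1\{N(z)^2\le\Lambda^3\}$. Since $|zz^\top|=N(z)^2$, we have $|\bar Y(z)|=O(\Lambda^3)$ for every $z$. Talagrand's comparison inequality and Cauchy–Schwarz give $\|\mathbb E_j\bar Y(Z)-R_j\|\le\alpha$.

Using fresh pairs, solve the eigenvalue problem
$$\hat D=\max_{|G|\le1}\frac1m\sum_{i=1}^m[G,\bar Y(Z_i)]\,[G,\bar Y(Z_i')].$$
Byzantine machines contribute $O(\Lambda^6\alpha)$. Apply Hoeffding's inequality in Hilbert space to $\bar Y(Z_i)\otimes\bar Y(Z_i')$ for normal $i$. Uniformly over $|G|\le1$, the objective equals $\sum_jp_j[G,R_j]^2+O(\varepsilon^2/\Lambda)$.

This quadratic form has rank at most $k$ and trace $\sum_jp_j|R_j|^2$. Let $G$ be the maximizer, and let $e=(\sqrt{p_j}[G,R_j])_j$. By (10),
$$\hat D=\|e\|^2+O(\varepsilon^2/\Lambda),\qquad\hat D\ge\frac{\|R\|_*^2}{2k}-O(\varepsilon^2/\Lambda).$$
If $\hat D\le\varepsilon^2$, stop. In that case $\|R\|_*=O(\varepsilon)$. Otherwise,
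$$\|e\|\ge\varepsilon/2,\qquad\|R\|_*\le C\|e\|.\tag{11}$$

**Step 3: regress.** Let $\psi(z)=[G,\bar Y(z)]$. With fresh pairs, find any $w\in\mathcal W$ and put $\hat N=\langle\psi(Z')Y(Z)\rangle_w$. By (9) and Claim A.1(a),
$$\|\hat N-e^\top R\|=O(\varepsilon^2/\Lambda).$$
Replace $V(z)$ by $V(z)+\psi(z)\hat N/\hat D$. By (11), $\|\hat N/\hat D\|=O(1)$, so the bound on $V$ is maintained. The vector $(\sqrt{p_j}\,\mathbb E_j\psi(Z))_j$ is within $\alpha$ of $e$. If $P_e$ is the orthogonal projection onto $e$, the new residual $R'$ therefore satisfies
$$\|R'-(I-P_e)R\|_*=O(\alpha+\varepsilon^2/\|e\|)=O(\varepsilon).\tag{12}$$

**Termination.** We show that after $t$ updates there is a subspace $E\subseteq\mathbb R^k$ with $\dim E\le k-t$ and $\|\Pi_{E^\perp}R\|_*=O(\varepsilon)$. For $t=0$, take $E=\mathbb R^k$.

For the induction step, let $e'=\Pi_Ee$. Since $|[G,A]|\le\|A\|$, we have
$$\|e-e'\|\le\sqrt k\,\|\Pi_{E^\perp}R\|_*=O(\varepsilon).$$
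If $e'=0$, then (11) and (12) give $\|R'\|_*=O(\varepsilon)$, and the zero subspace works. Otherwise, $\|P_e-P_{e'}\|=\|e-e'\|/\|e\|$. By (11) and (12), $R'$ is within $O(\varepsilon)$ of $(I-P_{e'})\Pi_ER$. So the subspace $E\cap(e')^\perp$ works.

After at most $k$ rounds, $\sum_jp_j\|R_j\|^2\le k\|R\|_*^2=O(\Lambda^7\alpha\tau^2)$. Both conditions of Definition 4.2 hold. $\square$

## B Proof of Theorem 5.5

We construct the data along one direction, and then hide that direction as in [16].

### B.1 Hiding the direction

Let $\gamma=\mathcal N(0,1)$. For a law $P$ on $\mathbb R$, let $P_\pm$ be its translates by $\pm\Delta$.

**Claim B.1.** In both cases of the theorem, there are a centered $O(1)$-sub-Gaussian law $P$ and a law $Q$ on $\mathbb R^n$ such that
$$J=(1-2p-\alpha)P^{\otimes n}+pP_+^{\otimes n}+pP_-^{\otimes n}+\alpha Q$$
has the following properties.

- (i) Its moments of total degree at most $2s+1$ equal those of $\gamma^{\otimes n}$.
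- (ii) It is at most $4$ times a mixture of laws $\mathcal N(x,bI_n)$, with $b\in\{1/2,1\}$ and $\|x\|^2\le Cn/\alpha$.

We prove the claim in Appendix B.2. For a unit vector $v$, define $J_v$ as follows. The projections of the $n$ data points on $v$ have law $J$, and their components in $v^\perp$ are independent standard Gaussians. This is a valid instance with means $0,\pm\Delta v$ and Byzantine fraction $\alpha$. Take $\Theta$ to be the ball of radius $\Delta$.

Let $L=dJ/d\gamma^{\otimes n}$, let $L_t$ be its Hermite component of degree $t$, and put $\Psi(\varrho)=\sum_t\varrho^t\|L_t\|_2^2$. Let $L^v$ be the density of $J_v$ relative to the standard Gaussian law on $(\mathbb R^d)^n$, and write $\mathbb E_0$ for expectation under that law. Then $\mathbb E_0L^vL^{v'}=\Psi(\langle v,v'\rangle)$.

For $0\le\varrho<1$, Mehler's formula writes $\Psi(\varrho)$ as the integral against $J\otimes J$ of
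$$(1-\varrho^2)^{-n/2}\exp\frac{2\varrho\langle x,x'\rangle-\varrho^2(\|x\|^2+\|x'\|^2)}{2(1-\varrho^2)}\ \le\ (1-\varrho^2)^{-n/2}e^{\varrho(\|x\|^2+\|x'\|^2)/2}.$$
Let $r^2=Cn/\alpha$ with $C$ large. Property (ii) gives $\Psi(r^{-2})\le C$. The squared $L^2(\gamma^{\otimes n})$ norm of the density ratio of $\mathcal N(x,bI_n)$ is $(b(2-b))^{-n/2}e^{\|x\|^2/(2-b)}$. So (ii) also gives $\Psi(1)\le Ce^{r^2}$.

By (i), $L_1=\dots=L_{2s+1}=0$. For $|\varrho|\le d^{-1/2+\epsilon}$, it follows that
$$|\Psi(\varrho)-1|\le(|\varrho|r^2)^{2s+2}\,\Psi(r^{-2})\le Cd^{-(s+1)(1-4\epsilon)}.$$

Fix a query $\phi$. Let $\mathcal A$ be the set of unit $v$ with $\mathbb E_{J_v}\phi-\mathbb E_0\phi>m^{-1/2}$, and suppose its uniform measure $\pi$ is positive. For independent uniform $v,v'\in\mathcal A$, the event $|\langle v,v'\rangle|>d^{-1/2+\epsilon}$ has probability at most $2e^{-d^{2\epsilon}/2}/\pi$. By Cauchy–Schwarz,
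$$\frac1m\le\mathbb E_0\big(\mathbb E_{v\in\mathcal A}L^v-1\big)^2\le Cd^{-(s+1)(1-4\epsilon)}+\frac C\pi e^{r^2-d^{2\epsilon}/2}.$$
Since $m\le d^{(s+1)(1-5\epsilon)}$ and $r^2\le Cd^\epsilon$, we get $\pi\le e^{-d^{2\epsilon}/4}$ for large $d$. The same holds for $-\phi$.

Now draw $v$ uniformly, fix the algorithm's randomness, and answer each query with $\mathbb E_0\phi$. By a union bound, all answers are valid with probability $1-o(1)$. The resulting outputs do not depend on $v$. A fixed vector is within $\Delta/2$ of $\Delta v$ with probability at most $e^{-3d/8}$. A union bound over the outputs completes the proof. $\square$

### B.2 Proof of Claim B.1

**Case (b).** Let $P=\mathcal N(0,1/2)$. Let $\varepsilon$ be uniform on $\{\pm1\}^n$, and put
$$x=(2\alpha)^{-1/2}(I-\mathbf 1\mathbf 1^\top/n)\varepsilon.$$
Let $Q$ be the mixture of the laws $\mathcal N(x,I/2)$. Then $J$ is symmetric, and its covariance is
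$$\tfrac12I+2p\Delta^2\mathbf 1\mathbf 1^\top+\tfrac12(I-\mathbf 1\mathbf 1^\top/n)=I.$$
This proves (i), and (ii) is immediate.

**Case (a).** We use the monic Hermite polynomials, which satisfy $\int\mathrm{He}_t\,d\mathcal N(x,1)=x^t$. Below, "moment" means Hermite moment of degree at most $2s+1$.

Since $\alpha\le p$, the expression minimized in (1) is nondecreasing in $\ell$ for $\ell\ge s$. The hypothesis on $\Delta$ therefore gives
$$p\Delta^t\le c^2n^{-6s-2}\,\alpha\,\tau^{\max\{1,t/s\}}\qquad\text{for all even }t\in[2,2s].\tag{13}$$
Set $R=c_1\tau$ and $\beta=c_2\alpha n^{-2s-1}$. We choose $c_1$, $c_2$ and $c$ sufficiently small, in this order. Since $1\le\Delta\le c\rho_s\le c\tau$, we have $R\ge1$.

*Measures that change one moment.* For $r\ge1$, let $W_r$ be the uniform mixture of $\mathcal N(rq,1)$ over $q\in\{\pm1,\dots,\pm(s+1)\}$. Inverting a Vandermonde matrix gives signed measures $\nu_{r,t}$ with
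$$\int\mathrm{He}_{t'}\,d\nu_{r,t}=\mathbf 1\{t=t'\}\quad(0\le t,t'\le2s+1),\qquad|\nu_{r,t}|\le Cr^{-t}W_r.$$
There are also signed measures $\nu_t$ with the same moments and $|\nu_t|\le C\gamma$. Take $\nu_0=\gamma$. For $t\ge1$, multiply $\gamma$ restricted to $[-1,1]$ by a suitable polynomial. This is possible because the Gram matrix of the Hermite polynomials on that interval is invertible.

*Concealing one large data point.* Define $\varepsilon$ by
$$(1-2p-\beta)(1-\varepsilon)^n=1-2p-\alpha.$$
Then $\alpha/(2n)\le\varepsilon\le4\alpha/n$. Put
$$P=\gamma-\frac\varepsilon{1-\varepsilon}\sum_{t=1}^{2s+1}\Big(\int\mathrm{He}_t\,dW_R\Big)\nu_t,\qquad M=(1-\varepsilon)P+\varepsilon W_R.$$
Only even $t$ contribute, so $|P-\gamma|\le C\varepsilon R^{2s}\gamma\le\gamma/(4n)$. Thus $P$ is an $O(1)$-sub-Gaussian probability law whose odd moments vanish. The law $M$ has the same moments as $\gamma$.

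Let $Q_1=M^{\otimes n}-(1-\varepsilon)^nP^{\otimes n}$. Keeping only the terms with exactly one factor $W_R$ gives
$$Q_1\ge\frac\varepsilon2\sum_{l=1}^n\gamma^{\otimes(l-1)}\otimes W_R\otimes\gamma^{\otimes(n-l)}.\tag{14}$$

*Adding several moderately large data points.* Choose uniformly a nonempty set $A\subseteq[n]$ with $|A|\le2s$. Independently draw the coordinates in $A$ from $W_{R^{1/s}}$ and the others from $\gamma$. Call the resulting law $Q_2$, and put
$$J_0=(1-2p-\beta)M^{\otimes n}+pP_+^{\otimes n}+pP_-^{\otimes n}+\beta Q_2.$$
This law has the required form. Its Byzantine part is $(1-2p-\beta)Q_1+\beta Q_2$, which has mass $\alpha$. It remains to correct its moments.

For a nonzero multi-index $\mathbf t$ with $|\mathbf t|\le2s+1$, the moment of $J_0$ is $a_{\mathbf t}+b_{\mathbf t}$, where the two terms are as follows.

- The term $a_{\mathbf t}$ comes from the two small clusters. It vanishes for odd $|\mathbf t|$, and $|a_{\mathbf t}|\le Cp\Delta^{|\mathbf t|}$ because $\Delta\ge1$.
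- The term $b_{\mathbf t}$ comes from $\beta Q_2$. It vanishes unless every entry of $\mathbf t$ is even. In that case $|b_{\mathbf t}|\le C\beta R^{|\mathbf t|/s}\le C\beta R^2\le C\beta R^{\max_lt_l}$.

At most $Cn^{2s}$ multi-indices have a nonzero term.

*Cancelling the moments.* Let $N_{\mathbf t}$ be the product of $\nu_{R,t_l}$ in one coordinate where $t_l$ is largest, and $\nu_{t_l}$ in all other coordinates. Let $N_{\mathbf t}'$ be the product of $\nu_{R^{1/s},t_l}$ on the support of $\mathbf t$, and $\gamma$ elsewhere. Each has moment $1$ at $\mathbf t$ and moment $0$ at every other multi-index, including $\mathbf 0$. For $|\mathbf t|\le2s$, (14) and the definition of $Q_2$ give
$$|N_{\mathbf t}|\le C\frac n\alpha R^{-\max_lt_l}\,Q_1,\qquad|N_{\mathbf t}'|\le Cn^{2s}R^{-|\mathbf t|/s}\,Q_2.$$
Define
$$J=J_0-\sum_{\mathbf t}b_{\mathbf t}N_{\mathbf t}-\sum_{|\mathbf t|\le s}a_{\mathbf t}N_{\mathbf t}-\sum_{|\mathbf t|>s}a_{\mathbf t}N_{\mathbf t}'.$$
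This measure has mass $1$ and satisfies (i).

In absolute value, the first sum is at most $Cn^{2s+1}(\beta/\alpha)Q_1\le Q_1/4$. By (13), the second is at most $Q_1/4$. Again by (13), the third is at most $Cc^2c_1^{-2}\alpha n^{-2s-2}Q_2\le\beta Q_2$. Since $1-2p-\beta\ge1/2$, the corrections are dominated by the Byzantine part of $J_0$. The corrected Byzantine part is therefore $\alpha Q$ for a probability law $Q$.

Finally, $J\le2J_0$ and $P\le(1+1/(4n))\gamma$. All Gaussian means used have coordinates at most $(s+1)\tau\le C\alpha^{-1/2}$ in absolute value. This proves (ii). $\square$

## C Comparison of Error Rates

**Properties of $\rho_s$.** For the even $\ell\in\{s,s+1\}$, the expression in (1) equals
$$(\alpha/p)^{1/\ell-1/(2s^2)}\,p^{-1/(2s^2)}.$$
This is at most $p^{-1/(2s^2)}$, and it equals $p^{-1/2}$ when $s=1$. If $\alpha\asymp p$, every term in the minimum is at least a constant multiple of $p^{-1/(2s^2)}$. For $s\ge2$, the terms with $\ell\le s$ equal $(\alpha\tau/p)^{1/\ell}$, and a term with $\ell=s+1$ is at least $(\alpha\tau/p)^{1/s}$. This proves (3).

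**Proof of Corollary 5.6.** Take $\delta$ constant and $m$ polynomial in $d$. Every fixed power of $n$ or $\Lambda$ is $p^{-o(1)}$, and every fixed power of $n/\alpha$ or $\Lambda/p$ is $d^{o(1)}$. Also, $n$ eventually exceeds every fixed power of $\Lambda$.

If $\rho_s>1$, then it has the order of a fixed positive power of $1/p$. Part 1 follows from Theorem 5.3 and from Theorem 5.5(a), with the largest allowed $\Delta$ and a small $\epsilon$.

By (3), $s^*$ is the least $s$ with $\rho_s=1$. For part 2, apply Theorem 5.3 with $s=s^*$, and Theorem 5.5(a) with $s=s^*-1$ and $\Delta=1$. If $\alpha\asymp p$, Theorem 5.5(a) applies with $\Delta=1$ for every fixed $s$, which gives part 3. $\square$

**No Byzantine machines.** Suppose $\alpha=0$ and $\|\mu_j\|\le1$. With $\tilde O(d)\operatorname{poly}(1/p)$ machines, matrix Bernstein shows that the symmetrized average of $X_iX_i'^\top$ is within $p/8$ of $\sum_jp_j\mu_j\mu_j^\top$. The latter matrix has rank at most $k$. Every unit $v$ orthogonal to the top $k$ empirical eigenvectors therefore has $p_j\langle\mu_j,v\rangle^2\le p/4$. Using these eigenvectors in place of (2) halves the scale at each step. Appendix A.2 then gives Theorem 5.3 with $\rho_s$ replaced by $1$.

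**Unlimited computation.** This is a standard resilience argument [12]. Consider mean estimation with $\alpha\le p/2$. Let $\bar z_i$ be the reported local means, and put $r=C\sigma\sqrt{\log(2/p)/n}$. Say that a set $A$ of machines *fits* $\theta$ if, for every unit $v$, at most $p|A|/8$ of its members have $\langle\bar z_i-\theta,v\rangle>r$.

With $\tilde O(d/p^3)$ machines, the VC inequality for halfspaces shows that $S_j^*$ fits $\theta_j^*$, and so does a fixed subset of $S_j^*$ of size $\lceil pm\rceil$.

Conversely, suppose a set $A$ of that size fits $\theta$. It contains at least $pm/2$ normal machines, so it meets some $S_j^*$ in at least $p|S_j^*|/2$ machines. In the two directions along $\theta-\theta_j^*$, the two fits have at most $p|S_j^*|/4$ exceptions in total. Hence $\|\theta-\theta_j^*\|\le2r$. Among the points fitted by sets of this size, a maximal subset with pairwise distances greater than $4r$ has at most $k$ elements and covers every $\theta_j^*$ within $4r$.
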